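# Prescribed integrality gaps for covering problems, with an application to flow-cut gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite pattern $H$ lists the multisets of colours that may appear on a hyperedge, and $H$-Cover is the weighted vertex cover problem in hypergraphs coloured accordingly. We ask which numbers can be the LP integrality gap of such a problem. The question is prompted by the gap $\sqrt2$ that Bérczi, Chandrasekaran, Király and Madan found for linear 3-cut.

We show that there is an absolute constant $\alpha_0$ such that every real $\alpha\ge\alpha_0$ that can be computed to $n$ bits in space $o(n)$ is exactly the integrality gap of some $H$-Cover problem. Assuming the Unique Games Conjecture (UGC), $\alpha$ is then also its optimal approximation ratio. This applies to all sufficiently large algebraic numbers, and to $N+\pi$ for all large integers $N$. Conversely, every such gap can be computed to $n$ bits in time $2^{O(n)}$. As an application, we prove that it is undecidable whether node-weighted directed multicut has flow-cut gap at most 2 on the networks homomorphic to a given finite network.

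## 1 Introduction

A *pattern* $H$ consists of a set $[d]$ of colours and a finite nonempty family of nonempty multisets of colours, called *edges*. The input of $H$-Cover is a hypergraph with nonnegative vertex weights $w$ and a vertex colouring, such that the colours on each hyperedge form an edge of $H$. The task is to find a lightest vertex set meeting every hyperedge. The standard LP minimizes $w^Tx$ over all $x\ge0$ that sum to at least 1 on each hyperedge. We write $\mathrm{gap}(H)$ for the least $\alpha$ such that $\mathrm{OPT}\le\alpha\cdot\mathrm{LP}$ on every input.

Cut problems can be restricted in the same way. A *layout* is a finite digraph $\Pi$, with loops allowed, together with a list of terminal pairs $(s,t)$. A *network over $\Pi$* is a node-weighted digraph with a homomorphism to $\Pi$ under which each terminal has exactly one preimage. A *multicut* is a set of non-terminal nodes meeting all $s\to t$ paths, for all listed pairs. The distance LP asks for node lengths giving each such path length at least 1. Its integrality gap over all finite networks over $\Pi$ is the *flow-cut gap* of $\Pi$.

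For example, linear 3-cut has the pairs $(s,r),(r,t),(s,t)$. Its layout has a single non-terminal, which carries a loop and is joined to each terminal in both directions.

### 1.1 Motivations

**Irrational gaps.** The classical LP gaps of fixed covering and cut problems are rational. Vertex cover in $r$-partite $r$-uniform hypergraphs has gap $r/2$ [1, 11]. Vertex cover in a graph with fractional chromatic number $\chi_f\ge2$ has gap $2-2/\chi_f$ [15]. Three-terminal multiway cut has gap $12/11$ [7], and directed multicut with $k$ pairs has gap $k$ [14].

Bérczi, Chandrasekaran, Király and Madan [2] proved that linear 3-cut has gap $\sqrt2$, and singled out the irrationality as unusual. Constants such as $1-1/e$ are familiar for problems with constraints of unbounded size. We ask what can happen when there are only finitely many kinds of constraints.

**Finding optimal roundings.** Under UGC, the LP gap is the optimal approximation ratio for covering problems [4, 9] and for directed multicut with a fixed bipartite demand graph [3]. In [2] the optimal rounding solves a differential equation, and the matching instances converge to a continuous object. One would like to know whether such analyses can be made systematic, so that a proposed value of a flow-cut gap can always be confirmed or refuted.

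**Realization theorems.** Hochman and Meyerovitch [5] described the entropies of multidimensional shifts of finite type in terms of computability. Our main theorem is in that spirit. The closest work we know on LP relaxations is by Larrauri [10], who showed that solvability of a promise CSP by the basic LP is undecidable. That result concerns feasibility and does not prescribe the value of a gap.

### 1.2 Results

A real $\xi$ is *computable in sublinear space* if a Turing machine, on input $1^n$, writes an integer $a$ with $|\xi-a2^{-n}|\le2^{-n}$ using work space $o(n)$. Newton iteration and the usual series compute all algebraic numbers, $\pi$, $e$ and $\zeta(3)$ in polylogarithmic space. The class is a field, since integer arithmetic also needs only polylogarithmic space.

**Theorem 1.1.** *There is an absolute constant $\alpha_0$ with the following property. For every real $\alpha\ge\alpha_0$ that is computable in sublinear space, there is a pattern $H$ with $\mathrm{gap}(H)=\alpha$. The problem $H$-Cover has a polynomial-time $\alpha$-approximation. Assuming UGC, it is NP-hard to approximate within $\alpha-\epsilon$ for every $\epsilon>0$.*

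Some bound on the complexity of $\alpha$ is necessary: every $\mathrm{gap}(H)$ can be computed to $n$ bits in time $2^{O(n)}$ (Corollary 2.1). Our constant $\alpha_0$ is very large, and we have not tried to estimate it.

**Encoding a number.** The gap of a pattern is the value of a coupling problem for uniform random variables. We let the coupling run a universal machine at infinitely many scales, each of which contributes one digit. The difficulty is that a coupling might improve its value by simulating the machine slightly incorrectly. We exclude this with a dual solution that is Lipschitz across all scales, so that fixed linear penalties enforce the computation exactly.

**Keeping edges small.** An edge of size $r$ forces a gap of at least $r/2$. Hence the program for $\alpha$ cannot be stored in large multiplicities. We store it in a few bounded rational coefficients, and simulate these with many small edges.

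Our second result carries the construction over to cuts.

**Theorem 1.2.** *No algorithm decides, given a layout, whether its flow-cut gap is at most 2.*

The layout restricts the supply graph as well as the demands. We do not settle the corresponding question for unrestricted supply graphs, nor whether Theorem 1.1 holds for flow-cut gaps.

**Organization.** Section 2 expresses gaps through couplings. Section 3 encodes a real number in a continuous linear program. Section 4 turns that program into a pattern and proves Theorem 1.1. Section 5 proves Theorem 1.2.

## 2 Gaps and Couplings

A *uniform vector* is a random vector whose coordinates are each uniform on $[0,1]$, with arbitrary dependence. We enlarge probability spaces freely. For an edge $e$, let $e(u)=\sum_{i\in e}u_i$, counted with multiplicity.

We use a standard consequence of the minimax theorem. Suppose that a finite covering instance has $\mathrm{OPT}\le\alpha\cdot\mathrm{LP}$ for all weights, and let $x$ be a fractional solution. Then there is a random integral solution $C$ with
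$$\Pr[v\in C]\le\alpha x_v\quad\text{for all }v.\tag{1}$$

The next lemma is the random-threshold argument of [1, 11], stated for general patterns.

**Lemma 2.1.** *$\mathrm{gap}(H)$ is the least $\alpha$ for which some uniform vector $U$ satisfies $e(U)\le\alpha$ almost surely for every edge $e$.*

*Proof.* Given such a $U$ and a fractional cover $x$, select a vertex $v$ of colour $i$ if $\alpha x_v\ge U_i$. This gives a cover satisfying (1).

Conversely, let $\alpha=\mathrm{gap}(H)$, let $r$ be the largest edge size, and let $M\ge2$. For each colour $i$ and each $j\in\{0,\dots,M\}$, create a class of $rM$ vertices with colour $i$ and value $x_v=j/M$. The hyperedges are all sets whose colours form an edge and whose values sum to at least 1. Take a random cover satisfying (1).

Call a class *open* if at least $r$ of its vertices are outside the cover. By Markov's inequality, class $(i,j)$ fails to be open with probability at most $\alpha'j/M$, where $\alpha'=\alpha M/(M-1)$. Put $\theta_i=(1+j_i)/M$, where $j_i$ indexes the last open class of colour $i$. Then $\Pr[\theta_i\le t]\le\alpha't$ for all $t\ge0$, so there is a uniform vector $U\le\alpha'\theta$.

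Since every hyperedge is covered, $e(\theta)\le1+r/M$. Hence $e(U)\le\alpha'(1+r/M)$. Take a weak subsequential limit as $M\to\infty$. ∎

**Corollary 2.1.** *Fix $H$ and let $\alpha=\mathrm{gap}(H)$. Then $H$-Cover has a polynomial-time $\alpha$-approximation. Assuming UGC, every smaller constant ratio is NP-hard. Moreover, $\alpha$ can be computed to $n$ bits in time $2^{O(n)}$.*

*Proof.* Solve the LP, try all $(|V|+1)^d$ choices of one threshold per colour, and return the lightest cover found. By the proof of Lemma 2.1, this is an $\alpha$-approximation.

For hardness we use the reduction of Kumar, Manokaran, Tulsiani and Vishnoi [9]. It starts from a hypergraph $\mathcal G$ of total weight 1, a fractional cover $x$ and any $\delta>0$. It shows that, under UGC, it is NP-hard to distinguish optimum at most $w^Tx+\delta$ from optimum at least $\mathrm{OPT}(\mathcal G)-\delta$. Its output has one block of vertices for each value taken by $x$, and every output hyperedge lies over a hyperedge of $\mathcal G$. Raise the entries of $x$ slightly to make them distinct. The output then inherits the colouring of $\mathcal G$. The reduction is used similarly for partite hypergraphs in [4].

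Finally, replacing the marginals in Lemma 2.1 by uniform distributions on $\{1/M,\dots,M/M\}$ changes the optimum by at most $r/M$. The discrete problem reduces to $O(rM)$ linear programs with $M^d$ variables each. ∎

We also need a theorem of Mao, Wang and Wang.

**Theorem 2.1** ([12]). *Let $N\ge3$ and let $U$ be uniform on $[0,1]$. If $\mathbb E\psi(S)\le\mathbb E\psi(NU)$ for all convex $\psi$, then $S$ is the sum of the coordinates of an $N$-dimensional uniform vector.*

By Jensen's inequality, the hypothesis holds in two cases that we will use:

- $S/N$ is a convex combination of uniform variables.
- $\mathbb ES=N/2$ and $|S-N/2|\le N/4$. Here one compares $S$ with the conditional expectation of $NU$ given whether $U>1/2$.

## 3 A Linear Program with Prescribed Value

### 3.1 Words and Intervals

Fix a deterministic universal machine that works on a finite tape and can sense its ends. Its configurations are words over $\Sigma=\{0,\dots,B-1\}$, where $0$ is the blank. The accepting configurations form a regular language $\mathrm{Acc}$. The pairs (configuration, successor), read letter by letter, form a regular language $\mathrm{Step}$ over $\Sigma^2$. A nonempty word over $\Sigma$ is *good* if the computation from it reaches $\mathrm{Acc}$, and *bad* otherwise.

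Suppose that membership of $N$ in a set $A\subseteq\mathbb N$ can be decided in space $o(N)$. Then for every large enough $N_0$ there is a word $w$ of length $N_0$ such that
$$0^{N-N_0}w\text{ is good}\iff N\in A\qquad(N\ge N_0).\tag{2}$$
Indeed, let $w$ contain the head, a program for $A$, and padding. The machine counts its $N$ cells and runs the program with constant-factor space overhead.

Put $\beta=1/(4B)$, $b=16B^3$ and $\rho_N=b^{-N-1}/2$. To a word $\sigma\in\Sigma^N$, possibly empty, assign the interval
$$I(\sigma)=\sum_{i=1}^N\sigma_ib^{-i}+b^{-N}J,\qquad J=[\beta,\beta+1/b].$$
It has length $2\rho_N$. For words over $\Sigma^2$ we use the same formula, with $(B+1)J$ in place of $J$ and the letter $(a,a')$ read as the digit $a+Ba'$. For a language $L$, let $I(L)=\bigcup_{\sigma\in L}I(\sigma)$.

**Claim 3.1.** *Let $\sigma$ be a word of length $N$.*

1. *If $\sigma'\neq\sigma$ is over the same alphabet, then $\mathrm{dist}(I(\sigma),I(\sigma'))\ge\rho_N$.*
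2. *Let $\sigma,\sigma'$ be over $\Sigma$ and let $\pi$ be over $\Sigma^2$. Suppose $x\in I(\sigma)$, $y\in I(\sigma')$, $z\in I(\pi)$ and $|x+By-z|<\rho_N$. Then the three words have equal length and $\pi=(\sigma,\sigma')$.*

*Proof.* We prove part 2 by induction on $N$. Both $x+By$ and $z$ always lie in $[0,1/2]$. There is nothing to prove if all three words are empty.

If some but not all are empty, then $x+By-z$ is within $2B^2/b=\beta/2$ of $\beta(e_1+Be_2-(B+1)e_3)$, where the $e_i\in\{0,1\}$ are not all equal. Its absolute value is then at least $\beta/2\ge\rho_N$, a contradiction.

If none is empty, then
$$b(x+By-z)=(\sigma_1+B\sigma'_1-\pi_1)+(x'+By'-z'),$$
where $x',y',z'$ lie in the intervals of the words with their first letters removed. The left side has absolute value less than $\rho_{N-1}<1/2$. So the integer term vanishes, and induction applies.

Part 1 follows by the same argument applied to $x-y$. ∎

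### 3.2 Rules and Prices

We describe the linear program as a production problem. A *good* $\mathsf K(x)$ has a *kind* $\mathsf K$ and a *position* $x\in[0,1]$. There are two *resource* kinds $\mathsf R,\mathsf O$ and two further kinds $\mathsf P,\mathsf G$. There is also one kind for each of the finitely many nonempty left quotients of $\Sigma^+$, $\mathrm{Acc}$ and $\mathrm{Step}$, including these three languages.

Put $m=3b^2$. The parameters of the problem are a rational $q\in[0,2]$ and distinct words $w_1,\dots,w_m$ of a common length $N_0$. Let $c_j$ be the centre of $I(w_j)$. Each rule below may be applied whenever all its positions lie in $[0,1]$.

| Rule | Inputs | Output | Condition or profit |
|---|---|---|---|
| R1 | none | $L(x)$ | $L$ contains the empty word $\varepsilon$, and $x\in I(\varepsilon)$ |
| R2 | $L'(x)$ | $L((a+x)/b)$ | $L'=\{\sigma:a\sigma\in L\}$ |
| R3 | $\mathrm{Acc}(x)$ | $\mathsf P(x)$ | |
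| R4 | $\mathsf P(y),\ \Sigma^+(x),\ \Sigma^+(y),\ \mathrm{Step}(x+By)$ | $\mathsf P(x)$ | |
| R5 | $\mathsf R(x),\ \mathsf P(x)$ | $\mathsf G(x)$ | |
| R6 | $b$ copies of $\mathsf G(x)$ | $\mathsf G(bx)$ | |
| R7$_j$ | $\mathsf G(x)$ | none | profit $\rho_{N_0}-\lvert x-c_j\rvert$ |
| R8 | $\mathsf O(x)$ | none | profit $4q\min(x,1-x)$ |

Rules R1–R6 have profit zero. Only the profits depend on the parameters.

A *plan* gives each rule a finite measure on its allowed positions. For each kind, a plan thus consumes one measure on $[0,1]$ and produces another. Put $\Lambda=12m$.

**Lemma 3.1.** *Let $v\in[1,2]$ be computable in sublinear space. The parameters can be chosen so that the following hold.*

1. *Some plan has total profit $v$ and consumes each resource with density at most 1. For every other kind, it produces and consumes the same measure, of density at most $\Lambda$.*
2. *There are prices $p_{\mathsf K}:[0,1]\to[0,B+8]$, with Lipschitz constant $B+8$, such that every application of a rule satisfies*
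$$\text{profit}+\text{price of the output}\le\text{total price of the inputs}.\tag{3}$$
*The prices $p_{\mathsf R},p_{\mathsf O}$ vanish at 0 and 1, and $\int_0^1(p_{\mathsf R}+p_{\mathsf O})=v$.*

*Proof.* In space $o(N)$ we can compute an integer $a_N$ with $1\le v/\rho_N^2-a_N\le3$. Then $d_N=a_N-b^2a_{N-1}$ lies in $[0,m]$. Choose $N_0$ and distinct words $w_j$ satisfying (2) for the sets $A_j=\{N:d_N\ge j\}$. Put $q=a_{N_0-1}\rho_{N_0-1}^2$, and call the words $0^iw_j$ *initial*. Telescoping gives
$$v=q+\sum_{N\ge N_0}d_N\rho_N^2=q+\sum_{\sigma\text{ good and initial}}\rho_{|\sigma|}^2.\tag{4}$$

*The plan.* Apply R8 to Lebesgue measure, earning $q$.

For each good initial word $\sigma=0^iw_j$, apply R5 to Lebesgue measure on $I(\sigma)$. Pass the output through R6 $i$ times, and then through R7$_j$. Each use of R6 divides the density by $b^2$. So the profit is $b^{-2i}\rho_{N_0}^2=\rho_{|\sigma|}^2$, and the total density of $\mathsf G$ is at most 2.

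To supply $\mathsf P$ on $I(\sigma)$, follow the computation from $\sigma$ to its first accepting word. Apply R3 there and R4 at each step. Use the same relative position in all intervals, so that $x+By\in I(\mathrm{Step})$.

An accepting computation repeats no word, and there are at most $m$ initial words of each length. Hence $\mathsf P$ has density at most $m$. Likewise, R3 and R4 consume each of $\Sigma^+,\mathrm{Acc},\mathrm{Step}$ with density at most $2m$, and only on intervals of words of that language.

Produce these last goods letter by letter, using R1 and R2. Removing $i$ leading letters divides the density by $b^i$, and each suffix arises in this way from at most $B^{2i}$ words. So every density is at most $6m\sum_{i\ge0}(B^2/b)^i\le\Lambda$. By (4), the total profit is $v$.

*The prices.* Let $\tau_\sigma(x)=\mathrm{dist}(x,\mathbb R\setminus I(\sigma))$, and define
$$p_L(x)=(B+1)\,\mathrm{dist}(x,I(L)),\qquad p_{\mathsf P}(x)=\sup_{\sigma\text{ bad}}\big(\rho_{|\sigma|}-\mathrm{dist}(x,I(\sigma))\big)_+,$$
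$$p_{\mathsf G}=\sum_{\sigma\text{ initial}}\tau_\sigma,\qquad p_{\mathsf R}=\sum_{\sigma\text{ good and initial}}\tau_\sigma,\qquad p_{\mathsf O}(x)=4q\min(x,1-x).$$
By Claim 3.1, $p_{\mathsf P}$ equals $\rho_{|\sigma|}$ on $I(\sigma)$ for bad $\sigma$, and vanishes there for good $\sigma$. The functions $p_{\mathsf P},p_{\mathsf G},p_{\mathsf R}$ are 1-Lipschitz, and (4) gives the required integral.

Inequality (3) is now immediate for R1, R3, R5, R7 and R8. For R2 it holds because $x\mapsto(a+x)/b$ is a contraction sending $I(L')$ into $I(L)$. For R6 it follows from $\tau_\sigma(bx)=b\,\tau_{0\sigma}(x)$.

For R4, take any $x_0\in I(\sigma)$, $y_0\in I(\sigma')$ and $z_0\in I(\pi)$, with $\sigma,\sigma'\in\Sigma^+$ and $\pi\in\mathrm{Step}$. We claim that
$$p_{\mathsf P}(x_0)\le p_{\mathsf P}(y_0)+|x_0+By_0-z_0|.$$
This is clear unless $\sigma$ is bad and the last term is below $\rho_{|\sigma|}$. In that case, Claim 3.1 shows that $\sigma'$ is the successor of $\sigma$. So $\sigma'$ is bad and has the same length, and the two prices agree.

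It follows that
$$p_{\mathsf P}(x)\le p_{\mathsf P}(y)+2|x-x_0|+(B+1)|y-y_0|+|x+By-z_0|.$$
Taking infima over $x_0,y_0,z_0$ gives (3). ∎

## 4 Integrality Gap

Throughout this section, $v$ is as in Lemma 3.1. *Absolute* means independent of $v$, and *bounded* means bounded by an absolute constant. Distances are measured in $\ell_1$, and $\mathbf 1$ is the all-ones vector.

A function depending on $v$ is *tame* if it is the maximum of a bounded number of affine functions, these have bounded rational coefficients, and their values at $\mathbf 1$ have bounded denominators. Sums and maxima of boundedly many tame functions are tame.

### 4.1 From Plans to Couplings

**Lemma 4.1.** *There are an absolute integer $n$, an absolute rational $\kappa>0$, and finitely many absolute, pairwise disjoint rational polytopes $Z_0,Z_1,\ldots\subseteq[0,2]^n$, with $Z_0\supseteq\{t\mathbf 1:0\le t\le1\}$, such that the following holds. For each $v$ there are tame functions $f_j$, with $f_0=0$, and a function $\varphi$ with bounded Lipschitz constant, supported in $[1,3/2]$, such that:*

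1. *$\int\varphi=-\kappa v$, and $f_j(u)\ge\Phi(u):=\frac1n\sum_i\varphi(u_i)$ on $Z_j$.*
2. *For each $\lambda\in[3/2,2]$, there is a random $u\in\bigcup_jZ_j$ with coordinates uniform on $[0,\lambda]$ and $\mathbb Ef(u)=-\kappa v/\lambda$. Here $f=f_j$ on $Z_j$. Moreover, $u$ is a multiple of $\mathbf 1$ unless $u\in[1,3/2]^n$.*

*Proof.* We first eliminate outputs. Extend each price to $[-1,2]$ so that it vanishes at both ends and keeps its Lipschitz constant. Extend the resource prices by zero.

Give each non-resource kind $\mathsf K$ a twin $\overline{\mathsf K}$ with price $-p_{\mathsf K}$, and replace each output $\mathsf K(x)$ by an input $\overline{\mathsf K}(x)$. Add a rule without profit that consumes $\mathsf K(x)$ and $\overline{\mathsf K}(x)$, for $x\in[-1,2]$. Inequality (3) still holds. With the new rules, we complete the plan so that it consumes each twinned kind with density exactly $\Lambda$ on $[-1,2]$.

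Map the position ranges of the kinds affinely onto disjoint rational subintervals of $(1,3/2)$. Use a small slope $\kappa$ for resources and slope $\kappa\Lambda$ for twinned kinds.

Give each rule one more input, of a new *tag* kind used by no other rule. The tag has price zero. Its interval is a translate of the interval of the rule's first input, again inside $(1,3/2)$ and disjoint from all others. Its position is the corresponding translate of the first input's position.

The plan now consumes a measure on $[0,2]$ of density at most $1/\kappa$, with equality on the twinned intervals. Let $\varphi$ be minus the price on these intervals, and zero elsewhere. Twins cancel, so $\int\varphi=-\kappa v$.

Let $n$ be a common multiple of the numbers of inputs of the rules. Represent an application of a rule with $r$ inputs by the vector that repeats each input position $n/r$ times consecutively. Each rule, together with each of the $n$ cyclic shifts, gives a polytope $Z_j$. On it we put $f_j=-\text{profit}/r$. The remaining polytopes, with $f_j=0$, are the diagonal segments over the closed gaps that the twinned intervals leave in $[0,2]$.

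The tags make all these polytopes disjoint. The inequality in part 1 follows from (3), and on the diagonal segments from $\varphi\le0$.

Because of its tag, each rule polytope lies in an absolute hyperplane $u_i-u_{i'}=\Delta\ne0$. Replace each affine piece $g$ of $f_j$ by
$$g(u)-g(\mathbf 1)\big(1-(u_i-u_{i'})/\Delta\big).$$
This preserves its values on $Z_j$ and makes it vanish at $\mathbf 1$. Hence $f_j$ is tame.

For part 2, multiply the measure of each rule with $r$ inputs by $r\kappa/\lambda$, and apply a uniformly random cyclic shift. All coordinates receive the same marginal. Its density is at most $1/\lambda$, with equality on the twinned intervals. Complete it to the uniform distribution on $[0,\lambda]$ using the diagonal segments. ∎

We next replace the polytopes by one convex homogeneous objective. Let
$$\Omega=\{(u,u')\in[0,2]^{2n}:u_i+u_i'\le2\text{ for all }i\}.$$

**Lemma 4.2.** *There is an absolute continuous piecewise quadratic function $\Gamma$, with rational coefficients and breakpoints, such that the following holds. For each $v$ there is a tame maximum $G$ of linear forms on $\mathbb R^{2n}$ with*
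$$\min\mathbb E\,G(u,u')=\frac{\Gamma(\lambda)-\kappa v}{\lambda}\qquad\text{for all }\lambda\in[3/2,2].$$
*The minimum is over random points of $\Omega$ whose coordinates are uniform on $[0,\lambda]$.*

*Proof.* We use repeatedly that the marginals determine the expectation of a sum of one-variable functions.

*Convexity.* Choose an absolute integer $C_1$ so that $g_j=f_j+C_1\mathrm{dist}(\cdot,Z_j)$ is at least $\Phi$ on $[0,2]^n$ for all $j$. Let $\delta$ be the least distance between two of the polytopes. Divide the cube by a rational grid into boxes $Q$ of diameter at most $\delta/3$. Let $Z_{j(Q)}$ be a polytope nearest to $Q$. All other polytopes are at distance at least $\delta/3$ from $Q$. Put
$$\Psi(u)=C_2\sum_i\sum_t|u_i-t|,\qquad F(u)=\Psi(u)+\max_Q\big(g_{j(Q)}(u)-C_2\,\mathrm{dist}(u,Q)\big),$$
where $t$ runs over the grid coordinates.

We have $F-\Psi\ge\Phi$ on the cube. If the absolute integer $C_2$ is large, boxes with $j(Q)\ne j$ do not affect the maximum on $Z_j$. Thus $F-\Psi=f_j$ on $Z_j$, and in particular $F(\mathbf 1)=\Psi(\mathbf 1)$. Since
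$$2\,\mathrm{dist}(s,[t,t'])=|s-t|+|s-t'|-(t'-t),$$
each function $\Psi-C_2\,\mathrm{dist}(\cdot,Q)$ is convex. Hence $F$ is tame.

*Homogeneity.* Put $a=(u_1+u_1')/2$. Obtain $\tilde F(u,u')$ by multiplying the constant term of each affine piece of $F$ by $a$. Define $\omega$ on $[0,2]$ by
$$2\omega(t)=t\Psi(\mathbf 1)-\Psi(t\mathbf 1),\qquad\omega(2-t)=-\omega(t)\qquad(0\le t\le1).$$
Let $D=\tilde F-\Psi(u)-\omega(u_1)-\omega(u_1')$, and consider the sets
$$\Omega_1=\{(u,u')\in\Omega:u+u'=2\cdot\mathbf 1\},\qquad\Omega_2=\{(t\mathbf 1,t\mathbf 1):0\le t\le1\}.$$
On $\Omega_1$ we have $D=F-\Psi\ge\Phi$. On $\Omega_2$ we have $D=0=\Phi$. Now put
$$h=\sum_i\Big(|u_i-u_i'|-2(u_i-1)_+-2(u_i'-1)_++|u_i+u_i'-2a|\Big).$$
On $\Omega$, the first three terms of a summand add up to $\min(|u_i-u_i'|,\,2-u_i-u_i')$. So $h\ge0$ on $\Omega$, and its zero set is $\Omega_1\cup\Omega_2$.

A continuous nonnegative piecewise linear function on a polytope is at least a positive constant times the distance to its zero set [6]. Since $D-\Phi$ has a bounded Lipschitz constant, some absolute integer $C_3$ satisfies
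$$D+C_3h\ge\Phi\quad\text{on }\Omega.\tag{5}$$
Write $D+C_3h=G-\Theta$, where
$$G=\tilde F+C_3\sum_i\big(|u_i-u_i'|+|u_i+u_i'-2a|\big).$$
Then $\Theta$ is an absolute sum of piecewise linear one-variable functions. Put $\Gamma(\lambda)=\int_0^\lambda\Theta(t\mathbf 1,t\mathbf 1)\,dt$. Taking expectations in (5) proves the lower bound.

For equality, take $u$ from Lemma 4.1. Put $u'=u$ if $u=t\mathbf 1$ with $t<2-\lambda$, and $u'=2\cdot\mathbf 1-u$ otherwise. The coordinates of $u'$ are uniform on $[0,\lambda]$. Moreover, $h=0$ and $D=f(u)$ always. ∎

### 4.2 From Couplings to a Pattern

**Lemma 4.3.** *There are absolute integers $\mu\ge4/\kappa$ and $s$ with the following property. For each $v$ there are a bounded integer $s_0$ and a finite maximum $G'$ of linear forms, in the $2n$ variables of $G$ and some new ones, such that:*

1. *Each form has nonnegative integer coefficients with sum at most $s$.*
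2. *For every uniform vector $U\in[0,1]^{2n}$, the minimum of $\mathbb EG'$ over uniform vectors extending $U$ is $\mu\,\mathbb EG(U)+s_0$.*

*Proof.* Choose $\mu$ so that the coefficient sum of each piece of $\mu G$ is a multiple of 3. Add a bounded integer multiple of $3\sum_iU_i$ to make all coefficients positive. This adds an integer to the expectation. Each piece now has the form $3s_\ell A_\ell$, where $s_\ell$ is a bounded positive integer and $A_\ell$ is a rational convex combination of the $U_i$.

Fix one combination $A=\sum_i(k_i/Q)U_i$, and choose $t$ with $Q<2^t\le2Q$. The weights $k_i/2^t$ and $1-Q/2^t$ sum to 1. Following Knuth and Yao [8], take a full binary tree with one leaf of depth $j$ for each binary digit $2^{-j}$ of each weight. There are at most $2n+1$ leaves of each depth, so
$$\sum_{\nu\text{ internal}}2^{-\mathrm{depth}(\nu)}=\sum_{\nu\text{ leaf}}\mathrm{depth}(\nu)\,2^{-\mathrm{depth}(\nu)}\le2(2n+1).$$

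For each internal node $\nu$, let $Y_\nu$ and $W_\nu$ each be a sum of three new variables. At leaves belonging to the weight $k_i/2^t$, put $Y_\nu=3U_i$. At the other leaves, put $Y_\nu=Y_{\rm root}$.

Build such a tree for every piece. Writing $\nu',\nu''$ for the children of $\nu$, define
$$P=\max_{\nu\text{ internal}}\big(\max(2Y_\nu,\,Y_{\nu'}+Y_{\nu''})+2W_\nu\big),\qquad G'=\max_\ell s_\ell Y_{{\rm root}(\ell)}+C_4P,$$
where $C_4=4(2n+1)\sum_\ell s_\ell$. Part 1 holds because every form in $P$ has coefficient sum 12.

Consider any uniform extension, and put $\eta=\mathbb EP-6$. All $Y_\nu$ and $W_\nu$ have mean $3/2$. So every internal $\nu$ satisfies
$$\eta\ge\mathbb E(Y_{\nu'}+Y_{\nu''}-2Y_\nu)_+=\mathbb E\big|Y_\nu-\tfrac12(Y_{\nu'}+Y_{\nu''})\big|.$$
In each tree, the differences on the right, weighted by $2^{-\mathrm{depth}(\nu)}$, telescope to $(Q/2^t)(Y_{\rm root}-3A)$. Hence $\mathbb E|Y_{\rm root}-3A|\le4(2n+1)\eta$, and
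$$\mathbb EG'\ge\mathbb E\max_\ell3s_\ell A_\ell+6C_4.$$

For equality, put $Y_{\rm root}=3A$ and let each internal $Y_\nu$ be the average of its children. By Theorem 2.1, each $Y_\nu$ is a sum of three uniform variables. Their complements to 1 sum to $W_\nu=3-Y_\nu$, and then $P=6$. ∎

*Proof of Theorem 1.1.* Let $\alpha\ge\alpha_0\ge4$. Put $k=\lfloor\alpha\rfloor$ and $\lambda=2k/\alpha\in[3/2,2]$. Since $\mu\kappa/\lambda^2\ge1$, there are $v\in[1,2]$ and $z\in\frac12\mathbb Z$ with
$$\alpha=z+\mu\,\frac{\Gamma(\lambda)-\kappa v}{\lambda^2}.\tag{6}$$
We have $v\in\mathbb Q(\alpha)$, so $v$ is computable in sublinear space.

Take $G'$ and $s_0$ from Lemma 4.3, and write $(U,U')$ for the first $2n$ variables. Put $N=2(z-s_0)$. Since $\alpha-N/2$ is bounded, a large absolute $\alpha_0$ ensures $N\ge4s$.

The colours of $H$ are the variables of $G'$ and $N$ further variables, whose sum we call $S$. Written as linear forms, the edges are

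- $k(U_i+U_i')$ for each $i\in[n]$, and
- $\ell+S$ for each form $\ell$ of $G'$.

Suppose that a uniform vector keeps all edges at most $\alpha'\le\alpha$. The first family gives $\lambda(U,U')\in\Omega$. By homogeneity, Lemmas 4.2 and 4.3, and (6), we have $\mathbb EG'\ge\alpha-N/2$. The second family gives $\alpha'\ge\mathbb EG'+N/2$. Hence $\alpha'=\alpha$.

Conversely, the same lemmas give a uniform vector with $\lambda(U,U')\in\Omega$ and $\mathbb EG'=\alpha-N/2$. The variable $\alpha-G'$ has mean $N/2$ and stays within $s\le N/4$ of it. By Theorem 2.1 we may take $S=\alpha-G'$. Then all edges are at most $\alpha$.

Lemma 2.1 gives $\mathrm{gap}(H)=\alpha$, and Corollary 2.1 gives the remaining statements. ∎

## 5 Flow-Cut Gaps

A path constraint is weaker than a hyperedge, because a rounding may treat a node differently according to its distance from the source. At ratio 2 we can remove this freedom. We therefore first reduce to that ratio.

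### 5.1 Reduction to Ratio 2

**Lemma 5.1.** *Given a pattern $H$ and an integer $K$, one can compute a pattern $H'$ such that $\mathrm{gap}(H')\le2$ if and only if $\mathrm{gap}(H)\le K$.*

*Proof.* In this proof, all variables are uniform on $[-1,1]$. Under $X=2U-1$, the condition $e(U)\le K$ for an edge of size $r$ becomes $e(X)\le2K-r$. For $K=2$, edges of sizes 4 and 3 give
$$X_1+X_2+X_3+X_4=0,\qquad X_1+X_2+X_3\le1.$$
The first is an equality because its left side has mean zero. We may also use minus signs, since $2X+2X'=0$ defines $-X$. Call these constraints *short*. By Lemma 2.1, it suffices to build a short system that is solvable exactly when the given system is.

Call a relation *expressible* if some short system has this property: uniform variables satisfy the relation almost surely if and only if they extend to a solution of the system. Expressible relations can be combined, by choosing their auxiliary variables conditionally independently. Let $T(x)=1-2|x|$. The following relations are expressible.

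*(a) $Y=T(X)$.* Impose $Y\pm2X\le1$ and compare means.

*(b) $\mathrm{sign}X=\mathrm{sign}Y$.* Using (a), impose
$$|X^*|=1-|X|,\quad|V|=|T(X)|,\quad|V^*|=1-|V|,\quad X+X^*=V+V^*.$$
Then $|X+X^*|$ lies in both $\{1,|T(X)|\}$ and $\{1,|T^2(X)|\}$. Almost surely it equals 1, so $X+X^*=\mathrm{sign}X$. Giving all four variables the sign of $X$ yields a solution. Do the same for $Y$, and impose $X+X^*=Y+Y^*$.

*(c) $Y=X$ whenever $X>0$.* Impose equal signs and $Y+X+T(X)\le1$. For $X<0$ the inequality is automatic. For $X>0$ it says $Y\le X$, and equal marginals force equality.

*(d) $Y=X+t$ whenever $X\in I$.* Here $I$ and $I+t$ are two of the $2^k$ equal *cells* that partition $[-1,1]$.

The signs of $X,T(X),\dots,T^{k-1}(X)$ determine the cell of $X$, and $T^k(X)$ is an affine coordinate within it. By (a) and (b), we can permute or negate the signs, and negate the coordinate. So we may assume that $t=0$ and $I$ is the all-plus cell.

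By (c), we can express a *move* that keeps the value when the $j$th sign is positive and is otherwise arbitrary. Every move fixes $I$. One move can rearrange freely the outcomes lying in the all-minus cell $I_0$ and any one cell other than $I$.

A fixed sequence of moves therefore realizes every coupling that fixes $I$. Treat the cells $I'\ne I,I_0$ in turn. Visit all unfinished cells, and collect in $I_0$ the outcomes with $Y\in I'$. Then move these outcomes to their final values in $I'$. Finish with one move inside $I_0$.

*Long inequalities.* Each given inequality has the form $X_1+\dots+X_r\le c$ with $r+c$ even. We may assume that $r$ and $c$ are odd, allowing signed terms. Indeed, if they are even, take a new variable $Y$ and use the two inequalities $\sum_iX_i+T(Y)\pm2Y\le c+1$, together with those of (a). Also give each inequality a new, unconstrained variable $Z$. We call the result the *long system*.

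Take $k$ large and put $w=2^{-k}$. The cell centres are the odd multiples of $w$. Represent each variable $X$ of the long system as $T^k(\hat X)$, and use (b) to force all the $\hat X$ into a common cell. Let $\mathcal A$ be the event that this is the all-plus cell. It has probability $w$, and each $X$ is uniform given $\mathcal A$. By (d), for any cell centre $t$ we can introduce a variable that equals $t\pm wX$ on $\mathcal A$ and is otherwise free.

Consider an inequality with $r=2\ell+1$ terms. Put $\delta=4rw$, and let $t_0$ be a cell centre near $-1/2$. Since $c$ is odd, there are cell centres $t_1,t_2$ with $t_1+t_2=1-(c+1)w-\ell\delta$. Introduce variables whose values on $\mathcal A$ are
$$S_0=w+wZ,\qquad V_j=t_0+\delta+wX_{2j-1},\qquad V_j'=t_0-wX_{2j},$$
$$V=t_1+wX_r,\qquad V'=t_2-wZ.$$
With new variables $S_1,\dots,S_\ell$, impose the short constraints
$$S_j+V_j'=S_{j-1}+V_j\quad(1\le j\le\ell),\qquad S_\ell+V+V'\le1.\tag{7}$$
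On $\mathcal A$, these say exactly that $\sum_iX_i\le c$. So a solution of the short system, conditioned on $\mathcal A$, solves the long system.

Conversely, take a solution of the long system, with the variables $Z$ and the common cell independent of the rest. This defines the variables of (7) on $\mathcal A$. Because of $Z$, each of their laws restricted to $\mathcal A$ is dominated by the uniform law. It remains to define them outside $\mathcal A$.

For an equation in (7), the four variables have disjoint ranges on $\mathcal A$ when $k$ is large. Add to their joint measure its images under the three double transpositions of the coordinates. These preserve the equation. The four marginals are now equal and dominated by the uniform law, so we can complete them along the diagonal.

For the inequality, take three uniform variables with sum zero, which exist by Theorem 2.1. Map them monotonically to the three required conditional laws outside $\mathcal A$. Each moves by at most $2w$, so their sum is at most $6w\le1$.

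Consecutive constraints in (7) share only one variable. Hence these laws can be glued into a solution. ∎

### 5.2 Layout Construction

Fix a pattern $H$. A *ruler* is a node $R$ with a loop and two private terminal pairs $(s_{R,k},t_{R,k})$, with arcs $s_{R,k}\to R\to t_{R,k}$ for $k=1,2$.

The layout $\Pi(H)$ has two rulers $R_i^-,R_i^+$ for each colour $i$. For each occurrence $o$ of $i$ in an edge, it has a node $a_o$ and two rulers $R_o^-,R_o^+$. All of these *belong to* colour $i$. We add the arcs of the following *routes*:
$$R_i^-\to R_i^+,\qquad R_i^-\to R_o^+,\qquad R_o^-\to R_i^+,\qquad R_o^-\to a_o,\qquad a_o\to R_o^+.$$
For each edge, with occurrences $o_1,\dots,o_r$, we also add the *edge route* $a_{o_1}\to\dots\to a_{o_r}$.

Each route receives a terminal pair. If it starts at a ruler $R$, its source is $s_{R,1}$. Otherwise its source is a new terminal with an arc to its first node. Sinks are defined symmetrically, using $t_{R,1}$. Apart from loops, each terminal pair is joined by a unique path in $\Pi(H)$.

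### 5.3 Proof of Equivalence

**Lemma 5.2.** *The flow-cut gap of $\Pi(H)$ is at most 2 if and only if $\mathrm{gap}(H)\le2$.*

*Proof.* Suppose $\mathrm{gap}(H)\le2$, and take $U$ from Lemma 2.1. Let $\theta_i$ be $U_i/2$ or $1-U_i/2$, according to a fair coin. Then $\theta_i$ is uniform on $[0,1]$.

Let $x$ be a fractional multicut of a network over $\Pi(H)$. For a node $v$ over a ruler $R$, let $d_k(v)$ be the following distance to $v$, counting $x_v$. For a minus ruler, it is measured from $s_{R,k}$. For a plus ruler, it is measured from the set of all sources paired with $t_{R,k}$. Among the nodes belonging to colour $i$, delete

- a node $v$ over a ruler if $d_k(v)-x_v<\theta_i\le d_k(v)$ for $k=1$ or $k=2$;
- a node $v$ over some $a_o$ if $2x_v\ge U_i$.

Each node is deleted with probability at most $2x_v$. Paths over edge routes are cut because $e(U)\le2$.

Suppose that a path for another terminal pair survives. By induction along the path, all its ruler nodes have $d_k<\theta_i$, for the relevant $k$. If the path starts over $a_o$, the base case uses $x_v<U_i/2\le\theta_i$. A last node over a ruler has $d_k\ge1$, which is impossible. A last node over $a_o$ has $x_v>1-\theta_i\ge U_i/2$, so it was deleted. Hence we obtain a multicut, and the flow-cut gap is at most 2.

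For the converse, suppose that the flow-cut gap is at most 2. We build a countable network with node lengths.

- Over a ruler $R$, take a *hub* of length 0 for each $p\in\mathbb Q^2$, with arcs $p\to p'$ for $p'\le p$. For each $p$ and rational $y>0$, add a node of length $y$ with an arc from $p$ and an arc to $p+y\mathbf 1$. Join $s_{R,k}$ to the hubs with $p_k\le0$, and join the hubs with $p_k\ge1$ to $t_{R,k}$. This is a limit version of the grid of [14].
- Over a route between two rulers, join hub $p$ to hub $p'$ if $p_1'\le p_1$.
- Over $a_o$, take a node $(z,y)$ of length $y$ for all rational $z$ and rational $y\in[0,1/2]$. It receives arcs from the hubs over $R_o^-$ with $p_1\ge1-y$. It sends arcs to the hubs over $R_o^+$ with $p_1\le y$. It is joined to the new terminals of these two routes.
- Over an edge route, join $(z,y)$ to the next node $(z',y')$ if $z'\le z+y$. Join the source to first nodes with $z\le0$, and join last nodes with $z+y\ge1$ to the sink.

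Along a path, the relevant coordinate grows by at most the length traversed. So the lengths form a fractional multicut. Apply (1) to finite subnetworks and take a weak limit. This gives a random multicut that contains each node of length $y$ with probability at most $2y$. Almost surely it contains no hub. From now on, reachability refers to the network with this multicut deleted.

**Claim 5.1.** *For each ruler $R$ there is a variable $\theta_R$, uniform on $[0,1]$, such that the following hold almost surely for all rational $z$. If $R$ is a minus ruler and $z<\theta_R$, then $s_{R,1}$ reaches a hub over $R$ with $p_1=z$. If $R$ is a plus ruler and $z>\theta_R$, then some hub over $R$ with $p_1=z$ reaches $t_{R,1}$.*

*Proof.* For a minus ruler, let $S_k$ be the set of its hubs reachable from $s_{R,k}$. For a plus ruler, let $S_k$ be the set of its hubs that cannot reach $t_{R,k}$. In both cases $S_k$ is closed downwards, contains the hubs with $p_k\le0$, and avoids those with $p_k\ge1$. For $p\in\mathbb R^2$, define
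$$g_k(p)=\inf\{t:p-t\mathbf 1\le p'\text{ for some }p'\in S_k\}.$$
This function is monotone and satisfies $g_k(p+t\mathbf 1)=g_k(p)+t$. So it is 1-Lipschitz, and its gradient is almost everywhere a probability vector. Also $p_k-1\le g_k(p)\le p_k$. A hub with $g_k<0$ is in $S_k$, and a hub with $g_k>0$ is not.

If $p,y$ are rational and $-y<g_k(p)<0$ for some $k$, then the node between $p$ and $p+y\mathbf 1$ must be deleted. By translation and approximation, for every $p$ the set $\{g_1(p),g_2(p)\}$ meets a given interval $I$ with probability at most $2|I|$. Subdividing $I$ gives
$$\mathbb E\,\big|\{g_1(p),g_2(p)\}\cap I\big|\le2|I|.\tag{8}$$

Fix $y>0$, and put $F_k=\min(1,(1+g_k/y)_+)$. The gradients of $g_1$ and $g_2$ agree almost everywhere on $\{g_1=g_2\}$, so $\partial_1g_1+\partial_2g_2=1$ there. Hence, for almost every $p$,
$$\partial_1F_1+\partial_2F_2\le\frac1y\big|\{g_1(p),g_2(p)\}\cap[-y,0]\big|.$$
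Integrate over $[z,z']\times[-y,1]$, and take expectations using (8). The term $\partial_2F_2$ contributes exactly $z'-z$. Therefore
$$\mathbb E\int_{-y}^1\big(F_1(z',t)-F_1(z,t)\big)\,dt\le(1+2y)(z'-z).$$

Let $Z$ be independent and uniform on $[0,1]$. Letting $y\to0$ shows that $z\mapsto\Pr[g_1(z,Z)\ge0]$ is 1-Lipschitz. It equals 0 for $z<0$ and 1 for $z\ge1$. Thus $\theta_R=\inf\{z:g_1(z,Z)\ge0\}$ is uniform.

By (8), almost surely $g_1(z,Z)\ne0$ for every rational $z$. So $g_1(z,Z)$ is negative for rational $z<\theta_R$ and positive for rational $z>\theta_R$. Replacing $Z$ by a nearby rational gives the required hub. ∎

For a route from a ruler $R$ to a ruler $R'$, the claim gives $\theta_R\le\theta_{R'}$, since otherwise a path survives. Both variables are uniform, so they are equal. Hence all rulers of colour $i$ share one threshold $\theta_i$.

The claim also shows that a node $(z,y)$ over $a_o$ must be deleted whenever $\theta_i<y$ or $\theta_i>1-y$. This event already has probability $2y$. Almost surely, the node is therefore deleted in no other case.

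Put $U_i=2\min(\theta_i,1-\theta_i)$, which is uniform. Suppose $e(U)>2$ for some edge. For each occurrence $o$ of a colour $i$ in $e$, choose a rational $y_o\in[0,U_i/2)$ so that $\sum_oy_o\ge1$. Taking partial sums as the coordinates $z$ gives a surviving path over the edge route, a contradiction. Lemma 2.1 now yields $\mathrm{gap}(H)\le2$. ∎

*Proof of Theorem 1.2.* Fix an integer $K\ge\alpha_0$. For $\alpha=K$, choose $z$ in (6) so that $v\in[5/4,7/4]$. For a small fixed rational $\epsilon>0$, the same $z$ and the same piece of $\Gamma$ serve for all $\alpha\in[K,K+\epsilon]$. On this interval, $v$ is a fixed rational function of $\alpha$.

Given a Turing machine, put $\alpha=K+\epsilon\,2^{-2^t}$ if it halts at step $t$, and $\alpha=K$ if it never halts. Simulating $\lceil\log_2n\rceil$ steps determines $\alpha$ to within $2^{-n}$. So we can write down a program for $v$, together with an explicit polylogarithmic space bound.

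From these we can compute $N_0$, $q$ and the words $w_j$ of Lemma 3.1, and hence a pattern $H$ with $\mathrm{gap}(H)=\alpha$. Lemmas 5.1 and 5.2 then produce a layout whose flow-cut gap is at most 2 exactly when the machine never halts. ∎
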